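# Closing the Gap: Fast Certification and Optimal Mixtures of Gaussians in Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of Gaussians as additive noise for scalar queries of sensitivity $\Delta$ under $(\varepsilon,\delta)$-differential privacy (DP). Liu, Selvi and Wiesemann (2026) certify their multi-Gaussian mechanism with a number of integrals proportional to $1/(\eta\delta)$, where $\eta$ is a tolerance. We reduce this to $1/\sqrt{\eta\delta}$ with an unchanged guarantee, and to $\sqrt{\log(1/(\eta\delta))/\eta}$ if the scale may grow by a factor $1+\mathcal O(\eta)$. The same argument yields new Gaussian mixtures with a closed-form privacy condition. Through a lower bound for all additive noise, we show that their $l_p$-loss is optimal up to a factor $1+\mathcal O(\min\{\delta,e^{-\varepsilon/(p+1)}\})$ for every $\varepsilon>0$ and $\delta\le1/2$. A linear program whose size does not depend on $(\varepsilon,\delta)$ lowers the factor to $1+\eta$. In the low-privacy regime, the optimal loss is $(1+o(1))(1-\delta)\Delta^p(pe^{\varepsilon})^{-p/(p+1)}$, uniformly in $\delta\in[0,1)$. The multi-Gaussian mechanism exceeds the optimal noise power by a factor exponential in $\varepsilon$.

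## 1. Introduction

Differential privacy (DP; Dwork et al., 2006b) limits what a released statistic reveals about any one individual. A randomized algorithm $\mathcal A$ satisfies $(\varepsilon,\delta)$-DP, or approximate DP (Dwork et al., 2006a), if
$$\mathbb P[\mathcal A(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in A]+\delta$$
for all neighboring databases $D,D'$ and all events $A$.

We consider *additive noise mechanisms* $\mathcal A(D)=q(D)+X$. Here $q$ is a real-valued query of which only the sensitivity $\Delta$ is known, and the law of $X$ does not depend on the data. Define
$$H_X(\varphi)=\sup_A\big\{\mathbb P[X+\varphi\in A]-e^\varepsilon\,\mathbb P[X\in A]\big\}.$$
We call $X$ an $(\varepsilon,\delta)$-DP noise if $H_X(\varphi)\le\delta$ for every shift $|\varphi|\le\Delta$. For $p\ge1$, let $L_p^\star(\varepsilon,\delta)$ be the infimum of the $l_p$-loss $\mathbb E|X|^p$ over all such $X$. The cases $p=1$ and $p=2$ are the noise amplitude and the noise power.

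For $\delta=0$, the infimum is attained by a staircase density (Soria-Comas and Domingo-Ferrer, 2013; Geng and Viswanath, 2016a). For $\varepsilon=0$, a uniform distribution with an atom at zero is optimal among symmetric unimodal distributions (Geng et al., 2019). When both parameters are positive, Balle and Wang (2018) find the best Gaussian, known as the analytic Gaussian mechanism. Geng et al. (2020) show that a truncated Laplace distribution is asymptotically optimal as $\varepsilon,\delta\downarrow0$. Their bounds separate as $\varepsilon$ grows: for $p=1$ and $\delta\downarrow0$, they tend to $\Delta/(e^\varepsilon-1)$ and $\Delta/\varepsilon$, which differ by a factor of $29$ at $\varepsilon=5$. Awan and Ramasethu (2024) prove that canonical noise distributions are optimal up to an additive $\Delta/2$ in magnitude, an error that dominates the loss for large $\varepsilon$. Selvi et al. (2025) compute converging upper and lower bounds by cutting planes. In high dimensions, Wei et al. (2026) establish an asymptotic optimality of Gaussian noise.

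Our starting point is the work of Liu et al. (2026), who target moderate and large $\varepsilon$. They mix Gaussians centered at the multiples of $\Delta$. Their main result (Theorem 3.2 there) certifies DP by checking an integral inequality on a fine grid of shifts. They also prove that the mixture has a smaller noise power than the analytic Gaussian mechanism for large $\varepsilon$, and they leave the optimization of the mixture weights open. We strengthen their theorem and use it to construct Gaussian mixtures that are provably close to $L_p^\star$.

Section 2 explains the ideas and their scope. Section 3 gives the improved certificate and a calibration algorithm. Section 4 introduces the new mixtures and the matching lower bound. Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Motivation, Contributions, and Limitations

The privacy constraint ranges over a continuum of shifts, and for a multimodal density the largest shift need not be the worst. Liu et al. (2026) interpolate between grid points with a Lipschitz bound, so their grid spacing is proportional to $\delta$. This is costly because $\delta$ is typically very small.

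We let a small part of the Gaussian variance do the interpolation. A Gaussian that is somewhat wider than the grid spacing is almost uniform modulo the grid. It therefore turns any shift into a random choice between the two adjacent grid shifts, up to an exponentially small error. Near-uniformity modulo a lattice is the smoothing phenomenon of Micciancio and Regev (2007). In DP, Selvi et al. (2025, Lemma 1) show that grid shifts suffice for piecewise constant densities. Harrison and Manurangsi (2025, Theorem 21) pass from lattice noise to real noise by adding Laplace noise and spending one unit of $\varepsilon$. Our version leaves $\varepsilon$ unchanged and stays within the Gaussian mixtures.

The smoothing argument allows arbitrary weights on an arbitrarily fine grid. We take them from a truncated staircase with an atom at zero. These ingredients are known: the atom appears in Geng et al. (2019), the truncation level is that of the Tulap and truncated Laplace mechanisms (Awan and Slavković, 2020; Geng et al., 2020), and Sommer et al. (2021) use truncated staircases in numerical comparisons. Our contribution is a proof that no additive noise, multimodal or not, does much better. Beyond distance $\Delta$, we use the familiar constraints for half-lines (Geng and Viswanath, 2016b; Awan and Ramasethu, 2024). Within distance $\Delta$, where almost all of the loss arises for large $\varepsilon$, we prove a new inequality by averaging the DP constraints over shifts.

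Our results are limited to scalar queries and data-independent noise. When neither $\delta$ nor $e^{-\varepsilon}$ is small, our closed forms determine $L_p^\star$ only up to a constant factor, and higher accuracy requires a linear program. The new mixtures also have narrow components, which weakens their Gaussian composition bound. Corollary 4.7 gives a variant that composes well but has exponential tails.

## 3. Mixtures of Gaussians

Let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and let $G$ be a standard Gaussian independent of all other variables.

**Definition 3.1** (multi-Gaussian mixture; Liu et al., 2026). For $\sigma>0$ and $K\in\mathbb N$, the multi-Gaussian mixture has the density
$$f_{\mathrm m}(x;\sigma,K)=\frac{\sum_{k=-K}^Ke^{-|k|\varepsilon}g_\sigma(x-k\Delta)}{\sum_{k=-K}^Ke^{-|k|\varepsilon}}.$$

Fix a tolerance $\eta\in(0,1)$ and a spacing $\beta=\Delta/n$, where $n$ is a positive integer. For a scale $\sigma_0>0$, consider the condition
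$$\int_{-\infty}^\infty\min\{e^\varepsilon f_{\mathrm m}(x;\sigma_0,K)-f_{\mathrm m}(x+\varphi;\sigma_0,K),0\}\,\mathrm dx+(1-\eta)\delta\ge0\qquad\forall\varphi\in\{0,\beta,\dots,\Delta\}.\tag{1}$$
Liu et al. (2026, Theorem 3.2) deduce $(\varepsilon,\delta)$-DP at scale $\sigma$ from (1) with $\sigma_0=\sigma$, provided that $\beta\le\sqrt{2\pi}\,\sigma\eta\delta$. Much coarser grids suffice.

**Theorem 3.2** (multi-Gaussian mechanism). *Let $\varepsilon,\sigma>0$, $\delta,\eta\in(0,1)$ and $K\in\mathbb N$. The noise with density $f_{\mathrm m}(\cdot;\sigma,K)$ is $(\varepsilon,\delta)$-DP in each of the following cases:*

*(i) condition (1) holds with $\sigma_0=\sigma$ and $\beta\le4\sigma\sqrt{\eta\delta}$;*

*(ii) condition (1) holds with $\sigma_0=\sqrt{1-\eta}\,\sigma$ and*
$$\beta\le\pi\sigma\sqrt{\frac{2\eta}{\log(3/(\eta\delta))}}.\tag{2}$$

*Conversely, if (1) fails, then the noise with scale $\sigma_0$ is not $(\varepsilon,(1-\eta)\delta)$-DP.*

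Case (i) contains the earlier theorem. Case (ii) improves the dependence on $\delta$ exponentially, and for $\eta=0.01$ it increases the scale by about $0.5\%$. It follows from a lemma that applies to any noise.

**Lemma 3.3** (smoothing). *Let $\beta=\Delta/n$ and $\xi\in(0,1)$. Let $Y$ be a real random variable with $H_Y(j\beta)\le\delta_0$ for all integers $|j|\le n$. If*
$$\tau\ge\beta\sqrt{\log(3/\xi)/(2\pi^2)},$$
*then $Y+\tau G$ is $(\varepsilon,\delta_0+\xi)$-DP. It is also $\big(\varepsilon+\log\frac{1+\xi}{1-\xi},\,\delta_0\big)$-DP.*

We now calibrate the scale. Say that $\sigma$ *passes* if (1) holds with $\sigma_0=\sqrt{1-\eta}\,\sigma$ and the smallest $n$ allowed by (2).

> **Algorithm 1.** Calibrating the multi-Gaussian mixture.
>
> **Input:** $\varepsilon,\delta,\Delta,K,\eta$.
>
> 1. Set $r=\frac{\Delta}{\sqrt{1-\eta}}\max\Big\{\varepsilon^{-1/2},\ \varepsilon^{-1}\sqrt{8\log\frac1{(1-\eta)\delta}}\Big\}$.
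> 2. While $r/2$ passes, replace $r$ by $r/2$. Then set $l=r/2$.
> 3. While $r>(1+\eta)l$, test $\sqrt{lr}$. Assign this value to $r$ if it passes, and to $l$ otherwise.
>
> **Return:** $r$.

Let $\sigma^{\mathrm{MG}}(\delta)$ be the infimum of the scales at which the mixture is $(\varepsilon,\delta)$-DP.

**Theorem 3.4.** *For $\delta,\eta\in(0,1/2]$, Algorithm 1 returns a scale $r$ at which the mixture is $(\varepsilon,\delta)$-DP, and $r\le\frac{1+\eta}{\sqrt{1-\eta}}\,\sigma^{\mathrm{MG}}((1-\eta)\delta)$. The number of integrals it evaluates is*
$$\mathcal O\left(\sqrt{\frac{(1+\varepsilon)\log(1/(\eta\delta))}{\eta}}\;\Big(\log\big(1+\tfrac1\varepsilon\big)+\log\big(1+\log\tfrac1\delta\big)+\log\tfrac1\eta\Big)\right).$$

For comparison, the running time in Liu et al. (2026, Theorem 3.5) grows at least linearly in $1/(\eta\delta)$, for the same integrals and a constant bisection tolerance.

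Even exact calibration cannot make this family optimal for large $\varepsilon$, because its components must be wide enough to cover the space between their centers.

**Proposition 3.5.** *Let $\varepsilon\ge3$, $\delta\le1/2$ and $K\in\mathbb N$. If the multi-Gaussian mixture is $(\varepsilon,\delta)$-DP, then $\sigma>\Delta/(\sqrt{2\varepsilon}+6)$. Its noise power therefore exceeds $\Delta^2/(\sqrt{2\varepsilon}+6)^2$.*

For fixed $\delta\in(0,1/2)$ and $\varepsilon\to\infty$, the analytic Gaussian mechanism has noise power $(1+o(1))\Delta^2/(2\varepsilon)$ (Liu et al., 2026, proof of Proposition 3.3). The strict improvement proved there is thus of lower order, whatever the value of $K$.

## 4. Staircase-Gaussian Mixtures

We now place the components on a finer grid and change their weights.

**Definition 4.1** (truncated staircase). For $\gamma\in[0,1]$, let $S_{\gamma,0}$ have density proportional to $\exp(-\varepsilon\lceil|x|/\Delta-\gamma\rceil)$. For $d>0$, let $S_{\gamma,d}$ be $S_{\gamma,0}$ conditioned on $|S_{\gamma,0}|\le B$, where $B$ satisfies
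$$\mathbb P[|S_{\gamma,0}|>B]=\frac{2d}{e^\varepsilon-1+2d}.$$
Set $W_p(\varepsilon,d)=\min_{\gamma\in[0,1]}\mathbb E|S_{\gamma,d}|^p$.

Lemma C.1 gives the distribution function in closed form. It also shows that, after a change of variable, computing $W_p$ is a univariate convex problem.

**Definition 4.2** (staircase-Gaussian mixture). Let $Y$ equal $0$ with probability $a$ and $S_{\gamma,d}$ otherwise. For $\beta=\Delta/n$ and $\sigma>0$, the staircase-Gaussian mixture has the density
$$f_{\mathrm s}(x)=\sum_{k\in\mathbb Z}w_k\,g_\sigma(x-k\beta),\qquad w_k=\mathbb P\big[(k-\tfrac12)\beta\le Y<(k+\tfrac12)\beta\big].$$

The mixture is finite if $d>0$. To sample from it, one draws $Y$, rounds it to the grid and adds $\sigma G$. Certifying it requires no integration.

**Theorem 4.3** (staircase-Gaussian mechanism). *For $\delta\in(0,1)$, the staircase-Gaussian mixture is $(\varepsilon,\delta)$-DP if*
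$$a+(1-a)d+3\exp(-2\pi^2\sigma^2/\beta^2)\le\delta.$$

To judge its loss, we compare the tails of an arbitrary private noise with those of a staircase.

**Theorem 4.4** (lower bound). *Let $\varepsilon>0$, $\delta\in[0,1)$ and $\bar\delta=\min\{1,\delta/(1-\delta)\}$. For every $(\varepsilon,\delta)$-DP noise $X$, there is a $\gamma\in[0,1]$ such that*
$$\mathbb P[|X|>x]\ge(1-\delta)\,\mathbb P[|S_{\gamma,\bar\delta}|>x]\qquad\forall x\ge0.$$

The noise need not be symmetric or unimodal, and it need not have a density. The theorem bounds every nonnegative loss that is nondecreasing in $|x|$. At $\delta=0$, it recovers the optimality of the staircase. For $l_p$-losses, it has the following consequence. From here on, $C_p$ denotes a constant that depends only on $p$ and may change between occurrences.

**Theorem 4.5** (optimal loss). *Let $p\ge1$, $\varepsilon>0$, $\delta\in[0,1)$ and $s=(pe^\varepsilon)^{-1/(p+1)}$. Then*
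$$(1-\delta)^{p+1}\,W_p(\varepsilon,\delta)\le L_p^\star(\varepsilon,\delta)\le W_p(\varepsilon,\delta),\tag{3}$$
$$(1-\delta)(\Delta s)^p(1-2ps)\le L_p^\star(\varepsilon,\delta)\le(1-\delta)\,W_p(\varepsilon,0).\tag{4}$$
*If $\varepsilon\ge1$, then $W_p(\varepsilon,0)\le(\Delta s)^p(1+C_ps)$. Hence, as $\varepsilon\to\infty$ and uniformly in $\delta\in[0,1)$,*
$$L_p^\star(\varepsilon,\delta)=(1-\delta)\,\Delta^p\,(pe^\varepsilon)^{-p/(p+1)}\big(1+\mathcal O(e^{-\varepsilon/(p+1)})\big).$$

Thus, in the low-privacy regime, the only first-order benefit of $\delta>0$ is the option to release the exact answer with probability $\delta$.

Gaussian mixtures with a common variance attain these values. Given $\eta$, choose
$$n=\Big\lceil\eta^{-1}e^{\varepsilon/(p+1)}\sqrt{\log(3/(\eta\delta))}\Big\rceil,\qquad\beta=\frac\Delta n,\qquad\sigma=\beta\sqrt{\frac{\log(3/(\eta\delta))}{2\pi^2}}.\tag{5}$$

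**Theorem 4.6** (optimal mixtures). *Let $p\ge1$, $\varepsilon>0$, $\delta\in(0,1/2]$ and $\eta\in(0,1/4]$, and use the parameters (5).*

*(i) Consider the two staircase-Gaussian mixtures with $(a,d)=(0,(1-\eta)\delta)$ and $(a,d)=((1-2\eta)\delta,\eta\delta)$, each with a $\gamma$ that attains $W_p(\varepsilon,d)$. Both are $(\varepsilon,\delta)$-DP, and the better one has $l_p$-loss at most*
$$(1+C_p\eta)\,\min\big\{(1-\delta)^{-(p+1)},\ 1+C_pe^{-\varepsilon/(p+1)}\big\}\;L_p^\star(\varepsilon,\delta).$$

*(ii) There is a finite $(\varepsilon,\delta)$-DP mixture $\sum_kw_kg_\sigma(x-k\beta)$ with $l_p$-loss at most $(1+C_p\eta)L_p^\star(\varepsilon,\delta)$. If $\min\{\delta,e^{-\varepsilon/(p+1)}\}\le\eta$, it is the mixture from (i). Otherwise, its weights solve a linear program with $\eta^{-\mathcal O(p)}$ variables and constraints.*

We close with composition. By post-processing, every mixture of Gaussians of scale $\sigma$ satisfies $\rho$-zero-concentrated DP (zCDP; Bun and Steinke, 2016) with $\rho=\Delta^2/(2\sigma^2)$. This is weak for the scale in (5). The untruncated mixture has a guarantee that does not deteriorate as $\sigma$ shrinks.

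**Corollary 4.7.** *For all $\varepsilon,\eta>0$ and $p\ge1$, some staircase-Gaussian mixture with $a=d=0$, built from a parameter $\varepsilon_0<\varepsilon$, is $(\varepsilon,0)$-DP and has $l_p$-loss at most $(1+\eta)W_p(\varepsilon,0)$. It satisfies $\rho$-zCDP with $\rho=\min\{\varepsilon,\varepsilon^2/2\}$.*

For $\delta<1/2$ and $\varepsilon\ge\log(\delta^{-1}-2)$, the calibrated multi-Gaussian mixture with $K=1$ has $\sigma\le\Delta/\sqrt{2\varepsilon}$ (Liu et al., 2026, proof of Proposition 3.3). Its zCDP bound $\Delta^2/(2\sigma^2)$ is then at least $\varepsilon$. Corollary 4.7 matches that bound with a noise power that is exponentially smaller as $\varepsilon$ grows.

## 5. Numerical Comparisons

The values in this section are evaluations of the formulas above, with $\Delta=1$. They involve no simulation.

### 5.1 Size of the certificate

**Table 1.** Grid size $n$ needed for $\sigma=1/2$ and $\eta=0.01$.

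| $\delta$ | Liu et al. (2026) | Theorem 3.2(i) | Theorem 3.2(ii) |
|---|---|---|---|
| $10^{-3}$ | $8.0\cdot10^{4}$ | $159$ | $16$ |
| $10^{-6}$ | $8.0\cdot10^{7}$ | $5{,}000$ | $20$ |
| $10^{-9}$ | $8.0\cdot10^{10}$ | $158{,}114$ | $24$ |

### 5.2 Optimality gaps

At $\delta=10^{-5}$, the bounds (3) determine the optimal noise power to within $0.004\%$ for every $\varepsilon$. Table 2 uses only the cruder explicit bounds of Proposition 3.5, (10) in Appendix C.4, and (4).

**Table 2.** Noise power at $\delta=10^{-5}$.

| $\varepsilon$ | Any multi-Gaussian mixture | Staircase-Gaussian mixture (fine grid) | Any additive noise |
|---|---|---|---|
| $10$ | $\ge9.1\cdot10^{-3}$ | $\le8.5\cdot10^{-4}$ | $\ge7.1\cdot10^{-4}$ |
| $15$ | $\ge7.5\cdot10^{-3}$ | $\le2.90\cdot10^{-5}$ | $\ge2.79\cdot10^{-5}$ |
| $20$ | $\ge6.5\cdot10^{-3}$ | $\le1.03\cdot10^{-6}$ | $\ge1.01\cdot10^{-6}$ |

These bounds conflict with the numerical finding of Liu et al. (2026) that the multi-Gaussian mechanism is nearly optimal for large $\varepsilon$. Some of their reported losses also lie below our lower bound. For $\varepsilon=5$ and $5\cdot10^{-6}\le\delta\le0.25$, their Table 2 reports improvements of at least $77\%$ over benchmarks that include the truncated Laplace mechanism. That mechanism has amplitude below $1/\varepsilon=0.2$, so the reported amplitudes are below $0.046$. However, (4) gives
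$$L_1^\star(5,\delta)\ge0.75\,(e^{-5/2}-2e^{-5})>0.051.$$
No additive noise that is private for all shifts attains those entries. This remark concerns the reported numbers only, and we have not examined the code that produced them.

## 6. Conclusions

A small share of the Gaussian variance extends privacy from a coarse grid to all shifts. This reduces the cost of calibrating the multi-Gaussian mechanism from linear in $1/\delta$ to sublogarithmic. It also allows mixture weights that bring the loss arbitrarily close to the optimum over all additive noise. An exact formula for $L_p^\star$ at fixed positive $\varepsilon$ and $\delta$ remains open, as does an analogue of Theorem 4.4 for vector-valued queries.

## A. Notation

By rescaling, we set $\Delta=1$ in all proofs. We write $b=e^{-\varepsilon}$, $x^+=\max\{x,0\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The standard Gaussian distribution function is $\Phi$, and $[x]_\beta=\beta\lfloor x/\beta+1/2\rfloor$ denotes rounding to the grid. We abbreviate $W(d)=W_p(\varepsilon,d)$ and $L^\star=L_p^\star(\varepsilon,\delta)$.

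The following facts are immediate from the definition of $H$.

- **(F1)** $H_X(\varphi)$ is convex in the law of $X$.
- **(F2)** Adding an independent variable to $X$ does not increase $H_X(\varphi)$.
- **(F3)** $H_{[X]_\beta}(j\beta)\le H_X(j\beta)$ for integers $j$, since rounding commutes with grid shifts.
- **(F4)** If $X$ and $X'$ have total variation distance at most $t$, then $H_{X'}\le H_X+(1+e^\varepsilon)t$.
- **(F5)** If $X$ has an even density $f$, then $H_X$ is even and $H_X(\varphi)=-\int\min\{e^\varepsilon f(x)-f(x+\varphi),0\}\,\mathrm dx$.

## B. Proofs for Section 3

### B.1 Proof of Lemma 3.3

For $\mu\in\mathbb R$ and $u\in[0,\beta)$, let
$$\theta_\mu(u)=\sum_{k\in\mathbb Z}g_\tau(u+k\beta-\mu).$$
This is the density of $\mu+\tau G$ modulo $\beta$. Put $\omega=e^{-2\pi^2\tau^2/\beta^2}$, so that $\omega\le\xi/3$. Poisson summation gives
$$\beta\,\theta_\mu(u)=1+2\sum_{k\ge1}\omega^{k^2}\cos\frac{2\pi k(u-\mu)}\beta,\qquad\text{hence}\qquad|\beta\,\theta_\mu(u)-1|\le\frac{2\omega}{1-\omega}\le\xi.\tag{6}$$

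Let $\nu_{\mu,u}$ be the law on $u+\beta\mathbb Z$ that gives the point $x$ the mass $g_\tau(x-\mu)/\theta_\mu(u)$. Denote its quantile function by $F^{-1}_{\mu,u}$. For $\mu'>\mu$, the ratio $g_\tau(x-\mu')/g_\tau(x-\mu)$ increases in $x$. Hence $F^{-1}_{\mu,u}(t)$ is nondecreasing in $\mu$. Moreover, $F^{-1}_{\mu+\beta,u}=F^{-1}_{\mu,u}+\beta$.

Fix $\varphi\in[-1,1]$ and an integer $j$ with $-n\le j<n$ and $j\beta\le\varphi\le(j+1)\beta$. The two properties above imply
$$j\beta\le F^{-1}_{\varphi,u}(t)-F^{-1}_{0,u}(t)\le(j+1)\beta\qquad\forall t\in(0,1).$$
Both quantiles lie in $u+\beta\mathbb Z$, so their difference equals $j\beta$ or $(j+1)\beta$.

Fix an event $A$, and set $\psi(x)=\mathbb P[Y+x\in A]$ and $I_\mu(u)=\int\psi\,\mathrm d\nu_{\mu,u}\in[0,1]$. By assumption, $\psi(x+i\beta)\le e^\varepsilon\psi(x)+\delta_0$ for all real $x$ and all integers $|i|\le n$. Apply this at $x=F^{-1}_{0,u}(t)$ and integrate over $t$ to obtain
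$$I_\varphi(u)\le e^\varepsilon I_0(u)+\delta_0.\tag{7}$$

We have $\mathbb P[Y+\tau G+\mu\in A]=\int_0^\beta\theta_\mu I_\mu$. Since $\theta_\varphi$ and $\theta_0$ are probability densities,
$$\int_0^\beta\theta_\varphi I_\varphi\le\int_0^\beta\theta_0I_\varphi+\frac12\int_0^\beta|\theta_\varphi-\theta_0|\le e^\varepsilon\int_0^\beta\theta_0I_0+\delta_0+\xi,$$
where the second inequality uses (6) and (7). This proves the first claim. For the second, integrate (7) against $\theta_\varphi$ and use $\theta_\varphi\le\frac{1+\xi}{1-\xi}\theta_0$, which follows from (6). $\square$

### B.2 Proof of Theorem 3.2

The multi-Gaussian noise is $X_\sigma=Z+\sigma G$, where $Z$ takes the values $k\in\{-K,\dots,K\}$ with probabilities proportional to $e^{-|k|\varepsilon}$. By (F5), condition (1) says that $H_{X_{\sigma_0}}(j\beta)\le(1-\eta)\delta$ for all $|j|\le n$. This proves the converse statement.

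*(i)* Fix an event $A$ and let $v(\varphi)=\mathbb P[X_\sigma+\varphi\in A]-e^\varepsilon\mathbb P[X_\sigma\in A]$. Since $g_\sigma''$ is negative exactly on $(-\sigma,\sigma)$,
$$v''(\varphi)=\mathbb E\int_Ag_\sigma''(x-Z-\varphi)\,\mathrm dx\ge\int_{-\sigma}^\sigma g_\sigma''(x)\,\mathrm dx=-\sqrt{\frac2{\pi e}}\,\frac1{\sigma^2}\ge-\frac1{2\sigma^2}.$$
Thus $v(\varphi)+\varphi^2/(4\sigma^2)$ is convex. For $\varphi$ between adjacent grid points $\varphi_1<\varphi_2$, it follows that
$$v(\varphi)\le\max\{v(\varphi_1),v(\varphi_2)\}+\frac{(\varphi-\varphi_1)(\varphi_2-\varphi)}{4\sigma^2}\le(1-\eta)\delta+\frac{\beta^2}{16\sigma^2}\le\delta.$$

*(ii)* The noise $X_\sigma$ has the law of $X_{\sigma_0}$ plus an independent Gaussian of standard deviation $\tau=\sqrt\eta\,\sigma$. Inequality (2) is the hypothesis on $\tau$ in Lemma 3.3 with $\xi=\eta\delta$. Apply that lemma with $\delta_0=(1-\eta)\delta$. $\square$

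### B.3 Proof of Theorem 3.4

We first show that the initial $r$ passes. Put $\delta_0=(1-\eta)\delta$ and $\sigma_0=\sqrt{1-\eta}\,r$. Gaussian noise of scale $\sigma_0$ is $(\rho+2\sqrt{\rho\log(1/\delta_0)},\delta_0)$-DP with $\rho=1/(2\sigma_0^2)$ (Bun and Steinke, 2016). The choice of $r$ makes both summands at most $\varepsilon/2$. By (F2), $X_{\sigma_0}$ is $(\varepsilon,\delta_0)$-DP, so (1) holds.

The algorithm keeps $r$ passing and, after step 2, keeps $l$ failing. The returned scale is therefore private by Theorem 3.2(ii). Since $l$ fails, the scale $\sqrt{1-\eta}\,l$ is not $(\varepsilon,\delta_0)$-DP. By (F2), no smaller scale is either. Hence $\sqrt{1-\eta}\,l\le\sigma^{\mathrm{MG}}(\delta_0)$, and $r\le(1+\eta)l$ gives the accuracy bound.

To count integrals, we bound every private scale $\sigma$ from below. Let $A$ be the set of points at distance less than $1/4$ from $\mathbb Z+1/2$. Let $t=\mathbb P[\sigma|G|\ge1/4]$, so that $t\le e^{-1/(32\sigma^2)}$. Then $\mathbb P[X_\sigma+1/2\in A]\ge1-t$ and $\mathbb P[X_\sigma\in A]\le t$. Privacy forces $(1+e^\varepsilon)t\ge1-\delta\ge1/2$, and so
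$$1/\sigma\le\sqrt{32\log(2+2e^\varepsilon)}=\mathcal O(\sqrt{1+\varepsilon}).$$

Every tested scale is at least half of a private one. By (2), each test needs $\mathcal O\big(\sqrt{(1+\varepsilon)\log(1/(\eta\delta))/\eta}\big)$ integrals. The initial $r$ exceeds the lower bound on $\sigma$ by a factor $\mathcal O\big((1+1/\varepsilon)\sqrt{\log(2/\delta)}\big)$. The number of tests in step 2 is at most one plus the binary logarithm of this factor. Step 3 halves $\log(r/l)$ in each round, so it makes $\mathcal O(\log(1/\eta))$ tests. $\square$

### B.4 Proof of Proposition 3.5

Suppose that $1/\sigma\ge\sqrt{2\varepsilon}+6$. Then $\sigma<1/8$. Take $\varphi=1-4\sigma$ and $A=[1-6\sigma,1-2\sigma]$. The central weight $w_0=\mathbb P[Z=0]$ satisfies $w_0\ge\tanh(\varepsilon/2)$, and hence $1-w_0\le2e^{-\varepsilon}$. We have
$$\mathbb P[X_\sigma+\varphi\in A]=\mathbb P[|X_\sigma|\le2\sigma]\ge\tanh(3/2)\,(1-2\Phi(-2))>0.86.$$
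Every nonzero integer is at distance at least $2\sigma$ from $A$. The distance of zero from $A$ is $1-6\sigma\ge\sqrt{2\varepsilon}\,\sigma$. By Mills' inequality,
$$e^\varepsilon\,\mathbb P[X_\sigma\in A]\le e^\varepsilon\Phi(-\sqrt{2\varepsilon})+2\Phi(-2)\le\frac1{2\sqrt{\pi\varepsilon}}+2\Phi(-2)<0.21.$$
Thus $H_{X_\sigma}(\varphi)>0.65>\delta$, a contradiction. The bound on the noise power follows from $\mathbb EX_\sigma^2\ge\sigma^2$. $\square$

## C. Proofs for Section 4

### C.1 Properties of the truncated staircase

For $d\ge0$, let $\underline h_d=1-b+2bd$. For $h\in[\underline h_d,e^\varepsilon\underline h_d]$, define $T_{h,d}$ on $[0,\infty)$ by
$$T_{h,d}(x)=\max\{1-hx,\ b(1-2d+h(1-x))\}\quad(0\le x<1),\qquad T_{h,d}(x+1)=b\,(T_{h,d}(x)-2d).$$

**Lemma C.1.** *We have $\mathbb P[|S_{\gamma,d}|>x]=T_{h,d}(x)^+$ for all $x\ge0$, where $h=\underline h_d/(\gamma+b(1-\gamma))$. As $\gamma$ ranges over $[0,1]$, $h$ ranges over $[\underline h_d,e^\varepsilon\underline h_d]$. The loss $\mathbb E|S_{\gamma,d}|^p$ is continuous and convex in $h$.*

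*Proof.* The density of $|S_{\gamma,0}|$ is $c_\gamma b^{\lceil x-\gamma\rceil}$ with $c_\gamma=(1-b)/(\gamma+b(1-\gamma))$. Its tail function $R_0$ satisfies $R_0(x+1)=bR_0(x)$. It equals $1-c_\gamma x$ on $[0,\gamma]$ and $b+bc_\gamma(1-x)$ on $[\gamma,1]$. By convexity, it is the maximum of these two expressions on $[0,1]$.

Put $\kappa=2d/(e^\varepsilon-1)$. The conditioning removes the mass $\kappa/(1+\kappa)$, so the tail of $|S_{\gamma,d}|$ is $((1+\kappa)R_0-\kappa)^+$. The identities $(1+\kappa)c_\gamma=h$ and $\kappa(1-b)=2bd$ give $(1+\kappa)R_0-\kappa=T_{h,d}$.

Finally, the loss equals $\int_0^\infty px^{p-1}T_{h,d}(x)^+\,\mathrm dx$. For each $x$, the value $T_{h,d}(x)^+$ is continuous and convex in $h$, and it is at most $b^{\lfloor x\rfloor}$. $\square$

**Lemma C.2.** *For $|\varphi|\le1$, we have $H_{S_{\gamma,d}}(\varphi)\le d|\varphi|$.*

*Proof.* By symmetry, let $\varphi\in[0,1]$. The density $f$ of $S_{\gamma,d}$ satisfies $f(x-\varphi)\le e^\varepsilon f(x)$ for $|x|\le B$, because $\lceil|x|-\gamma\rceil\le\lceil|x-\varphi|-\gamma\rceil+1$. This settles the case $d=0$, where $B=\infty$. For $d>0$, we also have $f(x-\varphi)=0$ when $x<-B$. Therefore
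$$H_{S_{\gamma,d}}(\varphi)\le\mathbb P[B-\varphi<S_{\gamma,d}\le B].$$

Define $v(x)=\frac12c_\gamma b^{\lceil x-\gamma\rceil}$ on all of $\mathbb R$. This function is nonincreasing and satisfies $v(x-1)=e^\varepsilon v(x)$. It equals the density of $S_{\gamma,0}$ for $x>0$ and dominates it for $x<0$. The last probability is thus at most
$$(1+\kappa)\int_{B-\varphi}^Bv\le(1+\kappa)\,\varphi\int_{B-1}^Bv=(1+\kappa)\,\varphi\,(e^\varepsilon-1)\int_B^\infty v=\varphi\,(e^\varepsilon-1)\frac\kappa2=\varphi d.\qquad\square$$

**Lemma C.3** (comparison). *Let $d\ge0$ and $h\in\mathbb R$. Suppose that $Q:[0,\infty)\to[0,\infty)$ has the following properties:*

*(a) $Q(x)\ge1-hx$ on $[0,1)$;*

*(b) if $h>\underline h_d$, then $Q(x)\ge b(1-2d+h(1-x))$ on $[0,1)$;*

*(c) if $d<1/2$, then $Q(x+1)\ge b(Q(x)-2d)$ for all $x\ge0$.*

*Then there is a $\gamma\in[0,1]$ with $Q(x)\ge\mathbb P[|S_{\gamma,d}|>x]$ for all $x\ge0$.*

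*Proof.* Let $h'$ be the point of $[\underline h_d,e^\varepsilon\underline h_d]$ nearest to $h$. We first show that $Q\ge T_{h',d}$ on $[0,1)$.

- If $h\le\underline h_d$, the two affine pieces of $T_{h',d}$ meet at $x=1$. Then $T_{h',d}(x)=1-h'x\le1-hx$, and (a) applies.
- If $h>e^\varepsilon\underline h_d$, the pieces meet at $x=0$. Then $T_{h',d}$ equals its second piece, which increases with $h'$, and (b) applies.
- Otherwise $h'=h$, and we use both (a) and (b).

If $d<1/2$, property (c) extends the inequality to $[0,\infty)$ by induction. If $d\ge1/2$, then $T_{h',d}\le0\le Q$ on $[1,\infty)$, because $T_{h',d}\le1$. Since $Q\ge0$, Lemma C.1 completes the proof. $\square$

The tail $R(x)=\mathbb P[|X|>x]$ of any $(\varepsilon,\delta)$-DP noise satisfies
$$R(x+1)\ge b\,(R(x)-2\delta)\qquad\forall x\ge0.\tag{8}$$
To see this, add the constraint $\mathbb P[X>x]\le e^\varepsilon\mathbb P[X>x+1]+\delta$ to its mirror image.

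**Lemma C.4.** *The function $W$ is nonincreasing. For $d\in[0,1/2]$ and $\lambda\ge1$, we have $W(d)\le\lambda^pW(\lambda d)$.*

*Proof.* Increasing $d$ conditions $S_{\gamma,0}$ on a smaller symmetric interval, which proves the first claim.

For the second, let $\gamma$ attain $W(\lambda d)$, and let $h$ be the corresponding parameter in Lemma C.1. By Lemma C.2, the noise $\lambda S_{\gamma,\lambda d}$ is $(\varepsilon,d)$-DP. Its tail $Q$ therefore satisfies (c), by (8). For $x\in[0,1)$,
$$Q(x)\ge T_{h,\lambda d}(x/\lambda)=\max\Big\{1-\frac h\lambda x,\ b\Big(1+h-2\lambda d-\frac h\lambda x\Big)\Big\}.$$
This gives (a) with the parameter $h/\lambda$. Since $d\le1/2$, we have $\underline h_d\ge2d$. If $h/\lambda>\underline h_d$, it follows that $h-2\lambda d=\lambda(h/\lambda-2d)\ge h/\lambda-2d$, which gives (b). Apply Lemma C.3 and integrate against $px^{p-1}$. $\square$

### C.2 Proof of Theorem 4.3

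We always have $H\le1$. By Lemma C.2 and (F1), $Y$ is therefore $(\varepsilon,\delta_0)$-DP with $\delta_0=a+(1-a)d$. By (F3), $[Y]_\beta$ satisfies the hypothesis of Lemma 3.3. The mixture is the law of $[Y]_\beta+\sigma G$. Apply the lemma with $\tau=\sigma$ and $\xi=3\exp(-2\pi^2\sigma^2/\beta^2)\le\delta<1$. $\square$

### C.3 Proof of Theorem 4.4

Multiplying $X$ by an independent random sign preserves the law of $|X|$. By (F1), it also preserves privacy. We may therefore assume that the law $\mu$ of $X$ is symmetric. Write $R(x)=\mathbb P[|X|>x]$, so that $\mu((x,\infty))=R(x)/2$ for $x\ge0$. Privacy means that $\mu(A)\le e^\varepsilon\mu(A+\varphi)+\delta$ for all events $A$ and all $|\varphi|\le1$. We first prove two lemmas.

**Lemma C.5.** *If $I$ and $J$ are nonempty intervals with $J-I\subseteq[-1,1]$, then*
$$|J|\,\mu(I)-e^\varepsilon|I|\,\mu(J)\le\delta\,(|I|+|J|).$$

*Proof.* For $\varphi\in J-I$, privacy gives $\mu(I\cap(J-\varphi))\le e^\varepsilon\mu((I+\varphi)\cap J)+\delta$. Integrate over the interval $J-I$, which has length $|I|+|J|$. By Fubini's theorem, the two measures integrate to $|J|\mu(I)$ and $|I|\mu(J)$, respectively. $\square$

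**Lemma C.6.** *For all $x,z\in(0,1]$,*
$$z\,R(x)+x\,e^\varepsilon R(1-z)\ge(1-\delta)(x+z-2\bar\delta x).$$

*Proof.* Put $E=e^\varepsilon R(1-z)$. We first show that
$$zR(x)+xE\ge(1-\delta)(x+z)-2\delta x.\tag{9}$$
This is the claim when $\delta\le1/2$. In both cases below, $J-I\subseteq[1-z-x,1]\subseteq[-1,1]$ and $|I|+|J|=x+z$.

*Case $x<z$.* Take $I=[-x,x]$ and $J=(1-z,1-x)$. The unit shift gives
$$e^\varepsilon\mu([1-x,\infty))\ge\mu([-x,\infty))-\delta=1-R(x)/2-\delta.$$
Hence $e^\varepsilon\mu(J)\le E/2-1+R(x)/2+\delta$. Lemma C.5 yields
$$(z-x)(1-R(x))-x\,\big(E-2+R(x)+2\delta\big)\le\delta(x+z),$$
which rearranges to (9).

*Case $x\ge z$.* Take $I=[z,x]$ and $J=(1-z,1+z)$, and let $t=\mu([z,\infty))$. Then $\mu(I)=t-R(x)/2$. The unit shift gives $e^\varepsilon\mu([1+z,\infty))\ge t-\delta$, so $e^\varepsilon\mu(J)\le E/2-t+\delta$. Lemma C.5 yields
$$(x+z)\,t-zR(x)-(x-z)E/2\le2\delta x.$$
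By symmetry and another unit shift, $1-t=\mu((-z,\infty))\le E/2+\delta$. Substituting $t\ge1-\delta-E/2$ gives (9).

It remains to treat $\delta>1/2$. Here $\bar\delta=1$, and the claim reads $zR(x)+xE\ge(1-\delta)(z-x)$. This is trivial if $x\ge z$. If $x<z$, then every $\varphi\in(1-z+x,1]$ satisfies
$$1-\delta-R(x)\le e^\varepsilon\mu([\varphi-x,\varphi+x]).$$
The intervals on the right lie in $(1-z,\infty)$, and each point is covered by a set of $\varphi$ of length at most $2x$. Integrating over $\varphi$ gives $(z-x)(1-\delta-R(x))\le xE$, which implies the claim. $\square$

**Proof of Theorem 4.4.** Let $Q=R/(1-\delta)$. After division by $(1-\delta)xz$, Lemma C.6 becomes
$$\frac{1-Q(x)}x\le\frac{e^\varepsilon Q(1-z)-1+2\bar\delta}z\qquad\forall x,z\in(0,1].$$
The left side depends only on $x$ and the right side only on $z$. Let $h$ be the supremum of the left side, which is finite.

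Then $Q(x)\ge1-hx$ on $(0,1]$, and by right-continuity also at $x=0$. Setting $z=1-y$ gives $Q(y)\ge b(1-2\bar\delta+h(1-y))$ on $[0,1)$. If $\bar\delta<1/2$, then $\bar\delta=\delta/(1-\delta)$, and (8) gives $Q(x+1)\ge b(Q(x)-2\bar\delta)$. Lemma C.3 with $d=\bar\delta$ completes the proof. $\square$

### C.4 Proof of Theorem 4.5

By Lemma C.2, $S_{\gamma,\delta}$ is $(\varepsilon,\delta)$-DP. By (F1), so is the noise that equals $0$ with probability $\delta$ and $S_{\gamma,0}$ otherwise. This proves the upper bounds in (3) and (4).

Integrating Theorem 4.4 against $px^{p-1}$ gives $L^\star\ge(1-\delta)W(\bar\delta)$. If $\delta\le1/2$, Lemma C.4 with $\lambda=1/(1-\delta)$ gives $W(\delta)\le(1-\delta)^{-p}W(\bar\delta)$. If $\delta>1/2$, the same inequality follows from $W(\delta)\le W(1/2)\le2^pW(1)$. This proves the lower bound in (3).

For the lower bound in (4), we use $W(\bar\delta)\ge W(1)$. Fix $\gamma$, let $h$ be the parameter of Lemma C.1 for $d=1$, and put $u=1/h$. Since $h\ge1+b$, we have $u<1$. On $[0,1)$,
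$$T_{h,1}(x)=\max\{1-x/u,\ (b/u)(1-u-x)\}.$$
Using the first piece on $[0,u]$ and the second on $[u,1)$, we obtain
$$\mathbb E|S_{\gamma,1}|^p\ge\frac{u^p}{p+1}+\frac bu\int_u^1px^{p-1}(1-u-x)^+\,\mathrm dx\ge\frac{u^p}{p+1}+\frac bu\left(\frac{(1-u)^{p+1}}{p+1}-u^p\right)\ge\frac{u^p+b/u}{p+1}-2b.$$
The second inequality extends the integral to $[0,1]$, which adds at most $u^p$. The third uses $(1-u)^{p+1}\ge1-(p+1)u$ and $u^p\le u$. Since $b=ps^{p+1}$, the function $u^p+b/u$ has its minimum $(p+1)s^p$ at $u=s$. Hence $W(1)\ge s^p-2b=s^p(1-2ps)$.

To bound $W(0)$, take $\gamma=s$ and use $c_\gamma\le1/\gamma$. Summing over the steps of the staircase gives
$$W(0)\le\frac{s^p}{p+1}+\frac bs\left(\frac{(1+s)^{p+1}}{p+1}+\sum_{k\ge2}b^{k-1}(k+1)^p\right).\tag{10}$$
For $\varepsilon\ge1$, the bracket is at most $1/(p+1)+C_ps$. Since $b/s=ps^p$, we conclude that $W(0)\le s^p(1+C_ps)$. $\square$

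### C.5 Proof of Theorem 4.6

We first bound the cost of rounding and smoothing. If $s\le1/(4p)$, then (4) gives $L^\star\ge s^p/4$. Otherwise, increase $\varepsilon$ until $s=1/(4p)$. Since $L^\star$ is nonincreasing in $\varepsilon$, this gives $L^\star\ge(4p)^{-p}/4$. In both cases, $(L^\star)^{1/p}\ge e^{-\varepsilon/(p+1)}/(16p)$. The parameters (5) satisfy $\beta,\sigma\le\eta e^{-\varepsilon/(p+1)}$, and therefore
$$\beta/2+\sigma\|G\|_p\le C_p\,\eta\,(L^\star)^{1/p}.\tag{11}$$

*(i)* Both choices satisfy $a+(1-a)d\le(1-\eta)\delta$, and (5) gives $3\exp(-2\pi^2\sigma^2/\beta^2)=\eta\delta$. Privacy follows from Theorem 4.3. By Minkowski's inequality and (11), it suffices to prove the loss bound for $Y$ in place of $[Y]_\beta+\sigma G$.

For the first choice, Lemma C.4 and (3) give
$$\mathbb E|Y|^p=W((1-\eta)\delta)\le(1-\eta)^{-p}(1-\delta)^{-(p+1)}L^\star.$$
If $s>1/(4p)$, then $(1-\delta)^{-(p+1)}\le2^{p+1}\le1+C_pe^{-\varepsilon/(p+1)}$, and we are done. If $s\le1/(4p)$, then $\varepsilon\ge1$, and by Theorem 4.5 the second choice satisfies
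$$\mathbb E|Y|^p\le(1+2\eta)(1-\delta)W(0)\le(1+2\eta)\,\frac{1+C_ps}{1-2ps}\,L^\star.$$
Since $s\le e^{-\varepsilon/(p+1)}$, the claim follows.

*(ii)* If $\min\{\delta,e^{-\varepsilon/(p+1)}\}\le\eta$, the minimum in (i) is at most $1+C_p\eta$. Assume therefore that $\delta>\eta$ and $e^\varepsilon<\eta^{-(p+1)}$. Then $n=\mathcal O(\eta^{-3})$. Put $N=\lceil10\,n\,\eta^{-(p+4)}\rceil$ and consider the linear program
$$\begin{aligned}\underset{w,\,t\ \ge\ 0}{\text{minimize}}\quad&\sum_{|k|\le N}|k\beta|^p\,w_k\\ \text{subject to}\quad&\sum_{|k|\le N}w_k=1,\\&t_{jk}\ge w_k-e^\varepsilon w_{k+j}&&(|j|\le n,\ |k|\le N),\\&\sum_{|k|\le N}t_{jk}\le(1-\eta)\delta&&(|j|\le n),\end{aligned}$$
where $w_k=0$ for $|k|>N$. This is a compact variant of the discretization of Selvi et al. (2025). It has $\mathcal O(nN)=\eta^{-\mathcal O(p)}$ variables and constraints.

The feasible weights are exactly the laws on $\{k\beta:|k|\le N\}$ with $H(j\beta)\le(1-\eta)\delta$ for all $|j|\le n$. By Lemma 3.3, each of them gives an $(\varepsilon,\delta)$-DP mixture. By (11), it remains to find a feasible point with objective at most $(1+C_p\eta)L^\star$.

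Take an $(\varepsilon,\delta)$-DP noise $X$ with loss at most $(1+\eta)L^\star$, and a $\gamma$ that attains $W(\delta/2)$. By Lemma C.4 and (3), $W(\delta/2)\le2^{2p+1}L^\star$. Let $X_1$ equal $X$ with probability $1-4\eta$ and $S_{\gamma,\delta/2}$ otherwise. By (F1), $X_1$ is $(\varepsilon,(1-2\eta)\delta)$-DP. Its loss is at most $(1+C_p\eta)L^\star$, and also at most $2^{2p+1}L^\star$.

Let $X_2=[X_1]_\beta$. By (F3), $H_{X_2}(j\beta)\le(1-2\eta)\delta$ for $|j|\le n$. By (11), $\mathbb E|X_2|^p\le(1+C_p\eta)L^\star$. Uniform noise on $[-1/(2\delta),1/(2\delta)]$ is $(0,\delta)$-DP, so $(L^\star)^{1/p}\le1/(2\eta)$. Hence $\mathbb E|X_2|\le8(L^\star)^{1/p}+\beta/2\le5/\eta$.

Finally, let $X_3=X_2$ if $|X_2|\le N\beta$, and $X_3=0$ otherwise. This does not increase the loss. By Markov's inequality, $\mathbb P[X_3\ne X_2]\le\eta^{p+3}/2$. By (F4), the change increases $H$ by at most $(1+e^\varepsilon)\eta^{p+3}/2\le\eta^2\le\eta\delta$. The law of $X_3$ is the required feasible point. $\square$

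### C.6 Proof of Corollary 4.7

Let $\gamma$ attain $W_p(\varepsilon,0)$. For fixed $\gamma$, the loss of the untruncated staircase is continuous in the privacy parameter. We can thus choose $\varepsilon_0\in(0,\varepsilon)$ such that the staircase $Y$ built from $\varepsilon_0$ has loss at most $(1+\eta/2)W_p(\varepsilon,0)$.

Put $\xi=\tanh((\varepsilon-\varepsilon_0)/2)$, so that $\log\frac{1+\xi}{1-\xi}=\varepsilon-\varepsilon_0$, and let $\sigma=\beta\sqrt{\log(3/\xi)/(2\pi^2)}$. Apply Lemma C.2, (F3) and the second claim of Lemma 3.3 with the parameters $(\varepsilon_0,0)$. They show that $[Y]_\beta+\sigma G$ is $(\varepsilon,0)$-DP for every $n$. As $n\to\infty$, its loss tends to $\mathbb E|Y|^p$.

Every $(\varepsilon,0)$-DP mechanism is $(\varepsilon^2/2)$-zCDP (Bun and Steinke, 2016). It is also $\varepsilon$-zCDP, since its Rényi divergence of any order $\alpha>1$ is at most $\varepsilon\le\alpha\varepsilon$. $\square$
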